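\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\title{On Weak Tail Domination by Random Vectors with Log-Concave Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\def\Ex{{\mathbf E}}
\def\Pr{{\mathbf P}}
\def\R{{\mathbb R}}
\def\ind{{\mathbf 1}}
\def\conv{\mathrm{conv}}
\def\op{\mathrm{op}}
\def\tr{\mathrm{tr}}

\begin{document}

\maketitle

\begin{abstract}
Weak tail domination by a symmetric log-concave vector is known to imply
comparison of expected norms. We show that in dimension $n$ this fails if
only the $k$-dimensional marginals are assumed to be log-concave and
$k=o(n)$. The loss may be of order $(n/(k+\log n))^{1/4}$, even for a
Gaussian dominated vector. It is always $O((n/k)\log^5n)$, so the worst loss
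is $n^{o(1)}$ exactly when $k=n^{1-o(1)}$. For $k=1$ the optimal exponent of
$n$ equals $1/4$ if the dominated vector is Gaussian, and is at least $1/3$
in general.
\end{abstract}

{\bf Introduction.}
In connection with a question of Oleszkiewicz on Rademacher series,
Lata{\l}a \cite{La} studied when comparison of tails of all linear
functionals of two random vectors yields comparison of their norms. This is
now known to be so whenever the dominating vector is symmetric and
log-concave \cite{Z}. Since the comparison involves only one-dimensional
marginals, it is natural to ask whether log-concavity may also be tested on
marginals.

{\bf Problem.} {\em Let $X$ be a symmetric random vector in an
$n$-dimensional normed space $F$, all of whose linear images in $\R^k$ are
log-concave. Let $Y$ satisfy
\begin{equation}
\label{weak}
\Pr(|x^*(Y)|\geq t)\leq \Pr(|x^*(X)|\geq t)
\quad\mbox{for all } x^*\in F^*,\ t>0.
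\end{equation}
How large can $\Ex\|Y\|/\Ex\|X\|$ be? In particular, how large must $k$ be
to keep this ratio bounded?}

Lata{\l}a bounded the ratio for vectors $X$ having a convex hull property,
which he called regularity. He also gave an example in $l_\infty^n$, with
$Y$ Gaussian, where the ratio is of order $\sqrt{\log n}$. The positive
result has since been carried much further. Convex hull bounds were obtained
for Bernoulli processes \cite{BL}, for independent variables with regularly
growing moments \cite{LT} and for independent variables with log-concave
tails \cite{HWW}; they fail for log-convex tails \cite{HW}. Zhao \cite{Z}
proved a comparison theorem for all centered log-concave vectors. Bednorz and
Martynek \cite{BM} obtained it with the constant $64$ and used it to answer
Oleszkiewicz's question. Thus for $k=n$ the ratio is at most $64$.

We show that these results do not extend to vectors with log-concave
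marginals. For $k=1$ the ratio may be of order $n^{1/4}$ with $Y$ Gaussian,
and of order $n^{1/3}$ in general (Theorem \ref{one}). For arbitrary $k$ it
may be of order $(n/(k+\log n))^{1/4}$, again with $Y$ Gaussian
(Theorem \ref{many}). So a dimension-free bound forces $k$ to be proportional
to $n$. The upper bounds of Theorem \ref{upper} show that for Gaussian $Y$
and bounded $k$ the exponent $1/4$ is optimal, and that the worst ratio is
$n^{o(1)}$ if and only if $k=n^{1-o(1)}$. We do not determine the exact
exponent in the remaining cases. At the end we note that, with no assumption
on $X$, the factor $\sqrt{\log n}$ of Lata{\l}a's example can be raised in a
suitable space to the optimal order $\sqrt n$.

Throughout, $L$ and $c$ denote positive universal constants, which may change
from line to line. We write $|\cdot|$ for the Euclidean norm, $g$ for a
standard Gaussian variable, $G$ for a standard Gaussian vector in the space
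at hand, and $\|\xi\|_p=(\Ex|\xi|^p)^{1/p}$. As in \cite{La}, relation
(\ref{weak}) is denoted by $Y\prec_\omega X$.

\begin{dfn}
We say that $X$ has {\em log-concave $k$-marginals} if $TX$ is log-concave
for every linear map $T$ into $\R^k$. For $n\geq 2$ and $1\leq k\leq n$, let
$C(n,k)$ be the smallest $C$ such that
\[
\Ex\|Y\|\leq C\,\Ex\|X\|
\]
whenever $X$ is a symmetric vector with log-concave $k$-marginals in a normed
space of dimension at most $n$ and $Y\prec_\omega X$. We define
$C_\gamma(n,k)$ in the same way, allowing only centered Gaussian $Y$.
\end{dfn}

Clearly $1\leq C_\gamma(n,k)\leq C(n,k)$, and both quantities are
nondecreasing in $n$ and nonincreasing in $k$. The Euclidean norm is a
multiple of the average of $|\langle u,\cdot\rangle|$ over the sphere, so
$Y\prec_\omega X$ implies $\Ex|Y|\leq \Ex|X|$. Hence, by John's theorem, in
dimension $n$ we have for arbitrary $X$
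\begin{equation}
\label{john}
Y\prec_\omega X\quad\Longrightarrow\quad \Ex\|Y\|\leq \sqrt n\,\Ex\|X\|.
\end{equation}

We will verify weak domination by means of the following simple fact.

\begin{lem}
\label{compare}
Let $\alpha\in\{1,2\}$ and $A\geq 1$. Suppose that real random variables
$\zeta,\xi$ satisfy for all $t>0$
\begin{align}
\label{small}
\Pr(|\zeta|<t)&\geq \min\{t,1\}/A,&
\Pr(|\zeta|\geq t)&\leq Ae^{-t^\alpha/A},
\\
\label{large}
\Pr(|\xi|<t)&\leq At,&
\Pr(|\xi|\geq t)&\geq e^{-At^\alpha}/A.
\end{align}
Then $a\zeta\prec_\omega \xi$ for some $a>0$ depending only on $A$.
\end{lem}

\begin{proof}
Put $t_0=1+4A\log A$ and $a=1/(2A^2t_0)$. For $t\leq t_0$,
\[
\Pr(|\xi|<at)\leq \frac{t}{At_0}\leq \Pr(|\zeta|<t),
\]
and for $t>t_0$,
\[
\Pr(|\xi|\geq at)\geq A^{-1}e^{-t^\alpha/(2A)}\geq Ae^{-t^\alpha/A}
\geq \Pr(|\zeta|\geq t).\qedhere
\]
\end{proof}

Our first examples are sums of a random number of Gaussian tensors of rank
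one. It is classical that long geometric sums of centered variables with
finite variance are close to the Laplace distribution. Using two geometric
sums, we obtain exact log-concavity, together with exponential tails in every
direction.

\begin{prop}
\label{chaos}
There is a universal $\delta\in(0,1)$ with the following property. Let $\nu$
be the sum of two independent geometric variables on $\{1,2,\ldots\}$ with
success probability $\delta$. Let $a_j\in\R^m$, $G_j\in\R^d$ be standard
Gaussian vectors, independent of each other and of $\nu$, and put
\[
X=\sum_{j=1}^{2\nu}a_j\otimes G_j.
\]
Then for every $u\in\R^m\otimes\R^d$ with $|u|=1$ the variable
$\langle u,X\rangle$ has an even log-concave density $f$, and
\begin{equation}
\label{twosided}
L^{-1}e^{-L|x|}\leq f(x)\leq Le^{-|x|/L}\quad\mbox{for } x\in\R.
\end{equation}
\end{prop}

\begin{proof}
Until $\delta$ is fixed, the constants $L$ do not depend on it. Let
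$\lambda_i$ be the squares of the singular values of $u$, so that
$\sum_i\lambda_i=1$, and put
\[
Q(z)=\prod_i(1+\lambda_iz),\qquad q(z)=Q(z)-1+\delta.
\]
The variable $\langle u,a_j\otimes G_j\rangle$ is distributed as
$\sum_i\sqrt{\lambda_i}g_ig_i'$ with independent standard Gaussian
$g_i,g_i'$, so its characteristic function is $Q(t^2)^{-1/2}$. Therefore
\[
\Ex e^{it\langle u,X\rangle}=\Ex\, Q(t^2)^{-\nu}=\frac{\delta^2}{q(t^2)^2}.
\]
As $q(t^2)\geq \delta+t^2$ for real $t$, the density $f$ exists, is even and
is of class $C^2$.

Assume that $\delta\leq 1/128$. The $j$-th coefficient of $Q$ is at most
$1/j!$, hence $|q(z)-z-\delta|\leq |z|^2$ for $|z|\leq 1$. By Rouch\'e's
theorem $q$ has exactly one zero in the disc $|z|\leq 1/2$. Since
$q(-2\delta)<0<q(-\delta/2)$, this zero equals $-\kappa^2$, where
$\kappa>0$ and $\delta/2\leq\kappa^2\leq 2\delta$. In particular
$\kappa\leq 1/8$. Write $q(z)=(z+\kappa^2)w(z)$. We have
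$1/4\leq |w|\leq 4$ on the circle $|z|=1/2$, and thus in the whole disc,
where $w$ does not vanish. By the Cauchy estimates, near $-\kappa^2$,
\[
\frac{1}{q(z)^2}=\frac{\beta_2}{(z+\kappa^2)^2}+\frac{\beta_1}{z+\kappa^2}
+\mbox{an analytic function},
\]
with real $\beta_1,\beta_2$ such that $1/16\leq\beta_2\leq 16$ and
$|\beta_1|\leq L$.

Let $t=r+is$ with $0\leq s\leq 1/4$. If $|r|\leq 1/2$, then $|t^2|<1/2$.
If $|r|\geq 1/2$, then
\[
|Q(t^2)|\geq \prod_i\big(1+\lambda_i(r^2-s^2)\big)\geq 1+r^2-s^2,
\]
so $|q(t^2)|\geq 3r^2/4$. It follows that $i\kappa$ is the only zero of
$q(t^2)$ in this strip, and that $|q(t^2)|\geq (1+r^2)/L$ on the line
$s=1/4$. We move the contour in the Fourier inversion formula to this line
and get for $x\geq 0$
\[
f(x)=\delta^2\Big(\frac{\beta_2(1+\kappa x)}{4\kappa^3}
+\frac{\beta_1}{2\kappa}\Big)e^{-\kappa x}+\rho(x),
\]
where $|\rho^{(j)}(x)|\leq L\delta^2e^{-x/4}$ for $j=0,1,2$. Thus
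\[
f(x)=\frac{\beta_2\delta^2}{4\kappa^3}e^{-\kappa x}\psi(x),\qquad
\psi(x)=1+\frac{2\beta_1\kappa^2}{\beta_2}+\kappa x+\tilde\rho(x),
\]
with $|\tilde\rho^{(j)}(x)|\leq L\kappa^3e^{-x/8}$ for $j=0,1,2$.
If $\delta$ is a sufficiently small universal constant, then for $x\geq 0$
\[
\frac12\leq\psi(x)\leq 2+x,\qquad \psi'(x)\geq\frac{\kappa}{2},\qquad
\psi(x)\psi''(x)\leq L\kappa^3\leq \psi'(x)^2.
\]
This gives (\ref{twosided}) and $(\log f)''\leq 0$ on $[0,\infty)$. Since $f$
is even and of class $C^2$, it is log-concave on $\R$.
\end{proof}

\begin{thm}
\label{one}
For all $n\geq 2$,
\[
C_\gamma(n,1)\geq cn^{1/4}\quad\mbox{and}\quad C(n,1)\geq cn^{1/3}.
\]
\end{thm}

The first bound rests on the familiar difference between the trace norms of
a Gaussian matrix and of a Gaussian matrix of rank one. For the second we use
tensors with three indices. There one choice of the distinguished index makes
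the norm smaller than that of a Gaussian tensor, and another choice makes it
larger.

\begin{proof}
By monotonicity it suffices to treat $n=m^2$ and $n=m^3$, respectively. Let
$X$ be as in Proposition \ref{chaos}. It is symmetric and has log-concave
$1$-marginals. By (\ref{twosided}), for $|u|=1$ the variable
$\langle u,X\rangle$ satisfies both (\ref{small}) and (\ref{large}) with
$\alpha=1$ and universal $A$. Hence it also satisfies (\ref{large}) with
$\alpha=2$.

Denote the trace norm by $\|\cdot\|_{S_1}$. For a standard Gaussian
$m\times m$ matrix $G$ we have $\Ex\|G\|_{\op}\leq 2\sqrt m$ and
$|G|^2\leq\|G\|_{S_1}\|G\|_{\op}$, so
\[
\Ex\|G\|_{S_1}\geq \frac{(\Ex|G|)^2}{\Ex\|G\|_{\op}}\geq cm^{3/2}.
\]

Take first $d=m$. Lemma \ref{compare} gives $cG\prec_\omega X$, while
\[
\Ex\|X\|_{S_1}\leq 2\,\Ex\nu\,\Ex|a_1|\,\Ex|G_1|\leq Lm.
\]
Thus $C_\gamma(m^2,1)\geq c\sqrt m$.

Now take $d=m^2$ and regard the $G_j$ as $m\times m$ matrices, so that $X$ is
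a tensor with three indices. We use the norm
\[
\|x\|=\sup_{|b|\leq 1}
\Big\|\Big(\sum_{l\leq m}x_{ijl}b_l\Big)_{i,j\leq m}\Big\|_{S_1}.
\]
For a vector $a$ and a matrix $B$,
\[
\|a\otimes B\|=|a|\,\|B\|_{\op},\qquad \|B\otimes a\|=|a|\,\|B\|_{S_1}.
\]
The first formula yields $\Ex\|X\|\leq Lm$. Let
$X'=\sum_{j\leq 2\nu}G_j^T\otimes a_j$ be obtained from $X$ by exchanging the
first and the third index. This exchange is a Euclidean isometry, so
$\langle u,X'\rangle$ satisfies (\ref{small}) with $\alpha=1$ for every unit
$u$. By Lemma \ref{compare}, $cX'\prec_\omega X$. Finally, by Jensen's
inequality and the second formula,
\[
\Ex\|X'\|\geq \Ex\|G_1^T\otimes a_1\|\geq cm^2.
\]
Hence $C(m^3,1)\geq cm$.
\end{proof}

\begin{rem}
By Proposition 1 of \cite{La}, weak domination by a $K$-regular vector gives
comparison of means with the constant $20K$. So the last vector $X$ is not
$K$-regular for $K<cn^{1/3}$, although all its one-dimensional marginals are
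log-concave and mutually comparable.
\end{rem}

To treat marginals of higher dimension we need a Gaussian mixture whose
log-concavity survives perturbation. We use the hyperbolic density
\[
h(x)=c_ke^{-H(x)},\qquad H(x)=\sqrt{1+|x|^2},\quad x\in\R^k,
\]
where $c_k$ is the normalizing constant. Its representation as a Gaussian
mixture is due to Barndorff-Nielsen \cite{BN}. For a function $f$ of class
$C^2$ we write
\[
[f](x)=\max\{|f(x)|,\ |\nabla f(x)|,\ \|\nabla^2f(x)\|_{\op}\}.
\]

\begin{lem}
\label{perturb}
If $[f-h]\leq \frac16H^{-3}h$ on $\R^k$, then $f$ is log-concave.
\end{lem}

\begin{proof}
We have $|\nabla H|\leq 1$ and $H^{-3}I\leq\nabla^2H\leq I$. Hence
$|\nabla(1/h)|\leq 1/h$ and $\|\nabla^2(1/h)\|_{\op}\leq 2/h$. For
$\rho=(f-h)/h$ we get $1+\rho\geq 5/6$ and
$\|\nabla^2\rho\|_{\op}\leq 5[f-h]/h\leq\frac56H^{-3}$. Therefore
\[
\nabla^2\log f=-\nabla^2H+\frac{\nabla^2\rho}{1+\rho}
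-\frac{\nabla\rho\otimes\nabla\rho}{(1+\rho)^2}\leq 0.\qedhere
\]
\end{proof}

\begin{thm}
\label{many}
For all $n\geq 2$ and $1\leq k\leq n$,
\[
C_\gamma(n,k)\geq c\Big(\frac{n}{k+\log n}\Big)^{1/4}.
\]
In particular $C_\gamma(n,k)\to\infty$ whenever $k=o(n)$.
\end{thm}

We replace the Gaussian factor of a spherically symmetric vector by a sample
of $\exp(L\sqrt{nk})$ points, slightly smoothed. The error made in any
$k$-dimensional marginal is then small compared with $h$ everywhere. The norm
is generated by the sample, an idea which goes back to Gluskin \cite{Gl}.

\begin{proof}
Let $L_1$ be a large universal constant. Until the last step, the constants
$L$ do not depend on it. Since $C_\gamma(n,k)$ is at least $1$ and
nonincreasing in $k$, we may assume that
\[
k\geq\log n\quad\mbox{and}\quad M:=n/k\geq L_1^2,
\]
and we have to show that $C_\gamma(n,k)\geq cM^{1/4}$. Put
\[
s=L_1\sqrt{nk}=L_1k\sqrt M\leq n,\qquad N=\lceil e^s\rceil.
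\]

{\em The radial factor.} Let $R>0$ be such that $R^2$ has density
proportional to $v^{(k-1)/2}e^{-v/2-1/(2v)}$. The identity
\[
\int_0^\infty v^{-1/2}e^{-v/2-H^2/(2v)}\,dv=\sqrt{2\pi}\,e^{-H}
\]
shows that the product of $R$ and an independent standard Gaussian vector in
$\R^k$ has density $h$. With respect to the law of $\chi^2_{k+1}$, the law of
$R^2$ has density proportional to $e^{-1/(2v)}$. This density is increasing,
so $R$ is stochastically larger than $\chi_{k+1}$. It is also bounded by $e$,
because $\Pr(\chi^2_{k+1}\geq 1)\geq e^{-1/2}$. Consequently
\begin{equation}
\label{radial}
\Ex R^2\leq Lk,\qquad \Ex R^{-1}\leq L/\sqrt k,\qquad
\Pr(R\geq\sqrt k)\geq c.
\end{equation}
Moreover, Gaussian concentration gives
$\Pr(R>4\sqrt k)\leq e^{1-3k}\leq en^{-3}$. So for
$J=[\sqrt k/M,4\sqrt k]$,
\begin{equation}
\label{outside}
\Ex R\ind_{\{R\notin J\}}\leq L\sqrt k/M.
\end{equation}

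{\em The sample.} Let $z_1,\ldots,z_N$ be independent standard Gaussian
vectors in $\R^n$ and
\[
\Delta(w)=\Big|\frac1N\sum_{j\leq N}\cos\langle w,z_j\rangle
-e^{-|w|^2/2}\Big|,\quad w\in\R^n.
\]
Symmetrization and the contraction principle (\cite{LeT}, Theorem 4.12),
applied to the $1$-Lipschitz function $\cos t-1$, give
$\Ex\sup_{|w|\leq r}\Delta(w)\leq 4r\sqrt{n/N}$. Summing over dyadic $r$ we
get
\[
\Ex\sup_w\frac{\Delta(w)}{1+|w|^2}\leq 20\sqrt{n/N}.
\]
Also $\Pr(\max_j|z_j|>3\sqrt n)\leq Ne^{-2n}<1/2$. We may therefore fix
points $z_j$ such that
\begin{equation}
\label{sample}
\max_j|z_j|\leq 3\sqrt n,\qquad
\Delta(w)\leq 40(1+|w|^2)\sqrt{n/N}\quad\mbox{for all } w.
\end{equation}

Let $U$ be a uniformly chosen point $z_j$ with an independent random sign,
and let $U$, $R$ and $G\in\R^n$ be independent. Define the symmetric vectors
\[
Z=\sqrt{1-M^{-2}}\,U+M^{-1}G,\qquad
X=RZ\ind_{\{R\in J\}}+RG\ind_{\{R\notin J\}}.
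\]

{\em Marginals of $X$.} Fix a $k\times n$ matrix $P$ with orthonormal rows.
Let $\varphi$ be the standard Gaussian density on $\R^k$, and write the
density of $PZ$ as $\varphi+D$. By (\ref{sample}) and Fourier inversion, for
all $x$,
\begin{align*}
[D](x)&\leq \frac{40\sqrt{n/N}}{(2\pi)^k}
\int_{\R^k}(1+|w|^2)^2e^{-|w|^2/(2M^2)}\,dw
\\
&\leq Ln^5M^ke^{-s/2}\leq (LM)^ke^{-s/2}\leq e^{-s/3},
\end{align*}
provided that $L_1$ is large enough.

For $|x|\geq 6\sqrt n$ we argue directly. We have
$[\varphi](x)\leq 2e^{-|x|^2/4}$ on $\R^k$, and the density of $PZ$ is an
average of functions $M^k\varphi(M(\cdot-y))$ with
$|y|\leq 3\sqrt n\leq|x|/2$. Thus
\[
[D](x)\leq 2e^{-|x|^2/4}+2M^{k+2}e^{-M^2|x|^2/16}
\leq 4e^{-|x|^2/4}\leq 4e^{-6n-\sqrt n|x|/2}.
\]
Since $s\leq n$, the two estimates together yield
\[
[D](x)\leq\exp\Big(-\frac s4-\frac{s|x|}{100\sqrt n}\Big)
\quad\mbox{for all } x\in\R^k.
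\]

The density of $PX$ is $f(x)=h(x)+\Ex R^{-k}D(x/R)\ind_{\{R\in J\}}$. Hence,
for $L_1\geq 800$,
\[
[f-h](x)\leq M^{k+2}k^{-k/2}e^{-s/4}e^{-2|x|}.
\]
On the other hand $1/c_k\leq\int_{\R^k}e^{-|x|}dx\leq (L\sqrt k)^k$, so
$h(x)\geq (L\sqrt k)^{-k}e^{-1-|x|}$. As $H(x)^3e^{-|x|}\leq L$, we obtain for
large $L_1$
\begin{equation}
\label{close}
[f-h]\leq (LM)^{k+2}e^{-s/4}H^{-3}h\leq e^{-\sqrt{nk}}H^{-3}h
\leq\tfrac16H^{-3}h.
\end{equation}
By Lemma \ref{perturb}, $PX$ is log-concave. Every linear image of $X$ in
$\R^k$ is a linear image of some $PX$, so $X$ has log-concave $k$-marginals.

By (\ref{close}), for $|u|=1$ the density of $\langle u,X\rangle$ differs
from that of $Rg$ by a factor of at most $2$. Together with (\ref{radial})
this gives
\[
\Pr(|\langle u,X\rangle|<t\sqrt k)\leq Lt,\qquad
\Pr(|\langle u,X\rangle|\geq t\sqrt k)\geq c\,\Pr(|g|\geq t).
\]
Lemma \ref{compare} with $\alpha=2$ shows that
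$Y:=c\sqrt k\,G\prec_\omega X$.

{\em The norm.} Let $\|\cdot\|$ be the norm with the unit ball
\[
\conv\big(\{x\colon |x|\leq\sqrt s\}\cup\{\pm z_j\colon j\leq N\}\big).
\]
Then $\Ex\|G\|\leq\sqrt{n/s}\leq M$ and $\Ex\|Z\|\leq 2$. So by
(\ref{radial}) and (\ref{outside}), $\Ex\|X\|\leq L\sqrt k$. For the dual
norm we have
\[
\Ex\|G\|_*\leq\sqrt s\,\Ex|G|+\Ex\max_{j\leq N}|\langle z_j,G\rangle|
\leq L\sqrt{ns}.
\]
Therefore
\[
\Ex\|G\|\geq\frac{(\Ex|G|)^2}{\Ex\|G\|_*}\geq c\sqrt{n/s}
=cL_1^{-1/2}M^{1/4},
\]
and $\Ex\|Y\|\geq cM^{1/4}\Ex\|X\|$.
\end{proof}

\begin{rem}
\label{spherical}
Let $\log n\leq k\leq n/L_1^2$. By (\ref{close}), all $k$-dimensional
marginal densities of $X$ agree pointwise with those of the spherically
symmetric vector $RG$, up to a factor $1\pm e^{-\sqrt{nk}}$. Nevertheless
$\Ex\|RG\|\geq c(n/k)^{1/4}\Ex\|X\|$. It also follows from (\ref{close}) that
\begin{equation}
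\label{homog}
\|x^*(X)\|_p\leq 2\|y^*(X)\|_p\quad\mbox{if } p\geq 2
\mbox{ and } \|x^*(X)\|_2=\|y^*(X)\|_2.
\end{equation}
\end{rem}

We now turn to upper bounds. They follow by a standard duality argument from
the results listed below, in which $\Phi$ is an arbitrary seminorm. A vector
is called isotropic if it is centered and has identity covariance.

\medskip

1. (\cite{Z}; see \cite{BM}, Theorem 1.2.) If $V,W$ are centered vectors in
$\R^n$, $W$ is log-concave and
$\Ex e^{\langle u,V\rangle}\leq\Ex e^{\langle u,W\rangle}$ for all $u$, then
$\Ex\Phi(V)\leq 64\,\Ex\Phi(W)$.

\medskip

2. (\cite{EL}, combined with the thin shell bound of \cite{Kl}.) If $W$ is
isotropic and log-concave in $\R^k$, then
$\Ex\Phi(W)\leq L\log^2(2k)\,\Ex\Phi(G)$.

\medskip

3. (\cite{Ta}.) If $W$ is symmetric and
$\|\langle u,W\rangle\|_p\leq b\sqrt p\,|u|$ for all $u$ and $p\geq 2$, then
$\Ex\Phi(W)\leq Lb\,\Ex\Phi(G)$.

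\medskip

4. (Pisier's $K$-convexity estimate, \cite{Pi}, Chapter 2.) If
$\phi\colon\R^n\to\R^n$ is measurable and takes values in the unit ball of a
norm $\|\cdot\|_*$, then the matrix $A=\Ex\,\phi(G)G^T$ satisfies
$\Ex\|AG\|_*\leq L\log(2n)$.

\medskip

5. (\cite{BGVV}, Chapters 2 and 5.) A real symmetric log-concave variable
satisfies $\|\xi\|_p\leq L(p/q)\|\xi\|_q$ for $p\geq q\geq 1$. If $W$ is
symmetric, isotropic and log-concave in $\R^j$, then
$\|\langle u,W\rangle\|_j\leq L\sqrt j$ for some unit vector $u$. The latter
follows from Paouris' bound on the volume of the $L_j$-centroid body.

\begin{thm}
\label{upper}
For all $n\geq 2$ and $1\leq k\leq n$ the following hold.\\
i) $C(n,k)\leq L(n/k)\log^5n$.\\
ii) $C_\gamma(n,k)\leq L\min\{n^{1/4}\log n,\ (n/k)^{1/2}\log^3n\}$.\\
iii) If $X$ and $Y$ are as in the definition of $C_\gamma(n,k)$ and $X$
satisfies (\ref{homog}), then
$\Ex\|Y\|\leq L(n/k)^{1/4}\log n\,\Ex\|X\|$.
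\end{thm}

\begin{proof}
We may multiply $Y$ by an independent sign, so let $Y$ be symmetric. It takes
values in the span of the support of $X$. Passing to this span, and lowering
$k$ to its dimension if necessary, we may assume that $X$ is isotropic in
$\R^n$. If $Y$ is Gaussian, then its covariance is at most $I$, and so
$\Ex\|Y\|\leq\Ex\|G\|$.

Let
\[
\Omega=\{\|X\|\leq L_2\Ex\|X\|,\ |X|\leq L_2\sqrt n\},\qquad
W=X\ind_\Omega.
\]
By fact 5,
$\Ex\langle u,X\rangle^2\ind_{\Omega^c}\leq L\Pr(\Omega^c)^{1/2}|u|^2$.
Hence $\Sigma:=\Ex WW^T\geq I/2$ for a suitable universal $L_2$. We claim that
if $\Ex\Phi(W)\leq b\,\Ex\Phi(G)$ for all seminorms $\Phi$, then
\begin{equation}
\label{dual}
\Ex\|G\|\leq Lb\log(2n)\,\Ex\|X\|.
\end{equation}
Indeed, let $\phi(x)$ be a norming functional of $x$, and let $A$ be as in
fact 4, applied to the dual norm. Then
\[
\Ex\|G\|=\tr A=\Ex\langle A\Sigma^{-1}W,W\rangle
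\leq L_2\,\Ex\|X\|\,\Ex\|A\Sigma^{-1}W\|_*
\]
and
\[
\Ex\|A\Sigma^{-1}W\|_*\leq b\,\Ex\|A\Sigma^{-1}G\|_*
\leq 2b\,\Ex\|AG\|_*\leq Lb\log(2n).
\]

For $|u|=1$ we have
$\|\langle u,W\rangle\|_p\leq L\min\{p,\sqrt n\}\leq Ln^{1/4}\sqrt p$.
By fact 3 we may take $b=Ln^{1/4}$ in (\ref{dual}), which proves the first
bound in ii).

If (\ref{homog}) holds, then fact 5, applied to marginals of dimension
$j\leq k$, gives $\|\langle u,X\rangle\|_j\leq L\sqrt j$ for every unit $u$.
Therefore, for all $p\geq 2$,
\[
\|\langle u,W\rangle\|_p\leq L\min\{\sqrt p+p/\sqrt k,\ \sqrt n\}
\leq L(n/k)^{1/4}\sqrt p,
\]
and iii) follows in the same way.

Finally, let $\Pi$ be a uniformly distributed orthogonal projection of rank
$k$, independent of all other variables. Then $\Ex\Pi=(k/n)I$. For fixed
$\Pi$ the vector $\Pi X$ is log-concave and isotropic in the range of $\Pi$.
By symmetry and (\ref{weak}), its Laplace transform dominates that of
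$\Pi Y$. Facts 1 and 2 give
\begin{align*}
\Ex\Phi(Y)&\leq\frac nk\,\Ex\Phi(\Pi Y)\leq\frac{64n}{k}\,\Ex\Phi(\Pi X)
\leq L\frac nk\log^2(2n)\,\Ex\Phi(\Pi G)
\\
&\leq L\sqrt{n/k}\,\log^2(2n)\,\Ex\Phi(G),
\end{align*}
where we used that $\Pi G$ is spherically symmetric and
$\Ex|\Pi G|\leq\sqrt k$. This applies in particular to $W$ in place of $Y$,
so (\ref{dual}) holds with $b=L\sqrt{n/k}\log^2(2n)$. This proves the second
bound in ii). Combining it with the last display for $\Phi=\|\cdot\|$ we get
i).
\end{proof}

\begin{rem}
Theorems \ref{many} and \ref{upper} show that $C(n,k)=n^{o(1)}$ if and only
if $k=n^{1-o(1)}$, and that $C_\gamma(n,k)=n^{1/4+o(1)}$ for $k=n^{o(1)}$.
In the range of Remark \ref{spherical}, the example of Theorem \ref{many} is
optimal up to a factor $L\log n$ among pairs with $Y$ Gaussian and $X$
satisfying (\ref{homog}). By Theorems \ref{one} and \ref{upper}, for $k=1$
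Gaussian vectors are far from being the worst dominated vectors. We do not
know the exact order of $C(n,1)$, which lies between $cn^{1/3}$ and
$\sqrt n$.
\end{rem}

Our last example shows that if nothing is assumed about $X$, then
(\ref{john}) is of optimal order even for Gaussian $Y$. It combines two
classical tools, Kashin's theorem \cite{Ka} and the volume argument of
\cite{Gl}.

\medskip

{\bf Example.}
By Kashin's theorem there is an $n$-dimensional subspace $E\subset\R^{2n}$
such that $\sum_j|u_j|\geq c\sqrt n\,|u|$ for $u\in E$. Let $z_j$ be the
orthogonal projection of $\sqrt{2n}\,e_j$ onto $E$, and let $U_1,U_2,\ldots$
be independent and chosen uniformly from $z_1,\ldots,z_{2n}$. For a unit
$u\in E$ we have $\Ex\langle u,U_l\rangle^2=1$ and
$\Ex|\langle u,U_l\rangle|\geq c$. By the Paley--Zygmund inequality,
$\Pr(|\langle u,U_l\rangle|\geq c_0)\geq c_0$ with a universal $c_0>0$.

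Let $g_l$ be standard Gaussian variables, independent of each other and of
$(U_l)$, and put
\[
X=\sum_{l\geq 1}l^{-2}g_lU_l.
\]
Let $\tau$ be the first $l$ with $|\langle u,U_l\rangle|\geq c_0$. Given
$(U_l)$, the variable $\langle u,X\rangle$ is Gaussian with standard
deviation at least $c_0\tau^{-2}$. Hence
\[
\Pr(|\langle u,X\rangle|<t)\leq \frac{t\,\Ex\tau^2}{c_0}\leq Lt,\qquad
\Pr(|\langle u,X\rangle|\geq t)\geq c_0\Pr(c_0|g|\geq t),
\]
and by Lemma \ref{compare}, $Y:=cG\prec_\omega X$ in $E$.

Equip $E$ with the norm whose unit ball is $B=\conv\{\pm z_j\}$. Then
$\Ex\|X\|\leq 2$. By Carath\'eodory's theorem $B$ is covered by at most $4^n$
sets $\conv\{\pm z_j\colon j\in I\}$ with $|I|=n$. By Hadamard's inequality
each of them has volume at most $(2\sqrt{2n})^n/n!$. Thus
$\Pr(\|G\|\leq t)\leq (Lt/\sqrt n)^n$, and
$\Ex\|Y\|\geq c\sqrt n\,\Ex\|X\|$.

\end{document}
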